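# Surplus Rank and the Detection Threshold in Bayesian Tensor Response Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian tensor regressions are usually fitted with more PARAFAC components than needed, leaving a shrinkage prior to remove the surplus. This article finds the limit of the resulting posterior under the multiway stick breaking prior as the image grows. We assume a tensor of order $D\ge3$ with comparable sides, one predictor, known error covariance, fixed ranks, and a true coefficient with bounded, well conditioned margins. The effective sample size grows at most polynomially in the side length. The posterior recovers the rank whenever the signal exceeds the detection limit by a power of the side length. Under a stronger signal condition, which for $D=3$ allows the number of scans to be any positive power of the side length, we obtain an exact limit. The needed components are asymptotically Gaussian, while the surplus components follow their prior, cut off at the detection threshold of the spiked tensor model. In units of that threshold, the largest has limit law $\mathrm{Beta}(2\alpha_*/D,1)$, where $\alpha_*<1$ is the left endpoint of the prior on the stick breaking parameter. In this regime the posterior mean is efficient, Bayes factors select the true rank, and the deviance information criterion is to first order the same at all sufficient ranks. Surplus rank inflates the total posterior variance by a constant factor if and only if $\alpha_*>0$. When $\alpha_*=0$, credible intervals for active cells have asymptotically exact coverage although the rank is unknown.

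**Keywords and phrases:** Bernstein–von Mises theorem, deviance information criterion, multiway stick breaking shrinkage prior, overfitted model, spiked tensor, tensor response.

## 1. Introduction

In brain activation studies, a three dimensional image is recorded repeatedly and regressed on a stimulus. Guhaniyogi and Spencer (2021) model the coefficient image as a sum of $R$ rank one tensors. The appropriate $R$ is unknown, so they place a stick breaking prior on the scales of the components, which is meant to switch off the unnecessary ones. They compare ranks by the deviance information criterion (DIC) and report credible intervals for individual cells. All three steps depend on what the posterior does with components that the data do not need.

Existing theory concerns the sum of the components. Guhaniyogi et al. (2017) and Guhaniyogi and Spencer (2021) prove consistency. Suzuki (2015) and Guhaniyogi (2017) obtain convergence rates with logarithmic factors. Naji et al. (2026) prove consistency in a Tucker model with known structural dimensions. Limit distributions for cells are available for frequentist estimators of known rank (Cai et al., 2020; Agterberg and Zhang, 2024). The use of DIC to choose a tensor rank has been studied by simulation (Hoff, 2011). For matrices, Mauri and Dunson (2026) suppress surplus factors with hyperparameters estimated from the spectrum.

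Overfitted models are better understood when the dimension is fixed. Rousseau and Mengersen (2011) show that suitable priors empty the extra components of a mixture. Singular learning theory describes the marginal likelihood (Watanabe, 2009), and Yoshida and Watanabe (2023) bound its leading coefficient for tensor decompositions. These arguments do not cover margins of growing length. A separate literature shows that a random rank one tensor in Gaussian noise cannot be detected below a sharp threshold (Chen, 2019; Perry et al., 2020; Jagannath et al., 2020; Chen et al., 2021).

This article shows that the same kind of threshold governs the overfitted posterior. Below it, the data carry asymptotically no information about the size of a surplus component. Above it, the data exclude that component. The posterior of the surplus sizes is therefore a truncated prior, which we compute. The threshold has the same order as the estimation error of the whole tensor, so surplus components affect uncertainty statements at first order. To our knowledge, this is the first limit law for the posterior of an overfitted tensor decomposition of growing dimension.

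The results hold for the prior of Guhaniyogi and Spencer (2021) without modification. They require order at least three, one predictor, known error covariance, fixed ranks, and true margins that are bounded and well conditioned. Section 3 states these conditions, together with those on the signal strength and on the stick breaking parameter.

Section 2 describes the model and prior. Section 3 gives the limiting posterior. Section 4 derives the consequences for estimation, rank selection and credible intervals, and Section 5 concludes. Proofs are in the Appendix.

## 2. Framework & Model

### 2.1. Basic Notation

Tensors have size $p_1\times\cdots\times p_D$, and $\circ$ is the outer product. Put
$$p=p_1+\cdots+p_D,\qquad N=p_1\cdots p_D .$$
For a vector or tensor $A$, the symbols $\|A\|_1$, $\|A\|_2$ and $\langle A,A'\rangle$ have their usual entrywise meaning, and $|A|$ is the root mean square of the entries. Rank means PARAFAC rank.

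### 2.2. Model framework

We observe
$$Y_t=\Gamma x_t+E_t,\qquad t=1,\dots,T,$$
where $x=(x_1,\dots,x_T)'$ is a fixed scalar predictor. The error series of different cells are independent $N(0,\Sigma)$ vectors with $\Sigma$ known, for example an AR(1) covariance. The effective sample size is $n=x'\Sigma^{-1}x$. It has order $T$ for fixed stationary AR(1) errors and a predictor whose mean square is of order one.

Let $\Gamma^0$ be the true coefficient and $\hat\Gamma$ the cellwise generalized least squares estimator. Then $Z=\sqrt n(\hat\Gamma-\Gamma^0)$ has independent standard normal entries. The likelihood ratio of $\Gamma$ to $\Gamma^0$ is $L(\Delta)$, where
$$\Delta=\sqrt n(\Gamma-\Gamma^0),\qquad L(A)=\exp\{\langle Z,A\rangle-\|A\|_2^2/2\}.$$

### 2.3. Multiway stick breaking shrinkage prior

Integrating out the local variances in the prior of Guhaniyogi and Spencer (2021) gives
$$\Gamma=\sum_{r=1}^R\Gamma^{(r)},\qquad \Gamma^{(r)}=s_r\,\ell_{1r}\circ\cdots\circ\ell_{Dr},\qquad s_r=\frac{(\tau\phi_r)^{D/2}}{\prod_{j}\lambda_{jr}}. \tag{2.1}$$
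The entries of $\ell_{jr}\in\mathbb R^{p_j}$ have density $e^{-|z|}/2$. Also $\lambda_{jr}\sim Ga(a_\lambda,b_\lambda)$ and $\tau\sim IG(a_\tau,b_\tau)$. The weights are
$$\phi_r=\xi_r\prod_{l<r}(1-\xi_l)\quad(r<R),\qquad \phi_R=\prod_{l<R}(1-\xi_l),$$
where $\xi_r\mid\alpha\sim \mathrm{Beta}(1,\alpha)$ and $\alpha\sim H$. All other dependence is absent, and the hyperparameters are fixed. In the original proposal $H$ is uniform on a finite grid; we allow a general $H$.

We write $\Pi$ for the prior, $\Pi_T$ for the posterior, and $\mathsf m_R=\int L(\Delta)\,d\Pi$ for the marginal likelihood relative to the truth.

## 3. The limiting posterior in overfitted tensor response regression

### 3.1. Notations

The true coefficient is
$$\Gamma^0=\sum_{q=1}^{R_0}\Gamma^{0(q)},\qquad \Gamma^{0(q)}=\gamma_1^{0(q)}\circ\cdots\circ\gamma_D^{0(q)}.$$
Let $k=R-R_0$, $\kappa_\alpha=2\alpha/D$ and $\delta=\sqrt{p/(nN)}$.

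Let $\mathcal V$ be the span of all tensors obtained from some $\Gamma^{0(q)}$ by replacing one margin with an arbitrary vector. Let $P$ be the orthogonal projection onto $\mathcal V$. Under the conditions below, $\mathcal V$ has dimension $d_0=R_0(p-D+1)$.

*The detection threshold.* Let $u=(2^DN)^{-1/2}\ell_1\circ\cdots\circ\ell_D$ have independent Laplace margins as in (2.1), so that $E\|u\|_2^2=1$. Define $\theta_*$ as the smallest $\theta$ for which the laws of $\theta u+Z$ and $Z$ are at total variation distance $1/2$. It depends only on $p_1,\dots,p_D$. Lemma A.1 shows that $\theta_*\asymp\sqrt p$ and that the transition at $\theta_*$ is sharp.

*The limit law.* Let $\psi_1,\dots,\psi_k$ be stick breaking weights with parameter $\alpha$ and $k$ terms. With independent Gamma variables as in (2.1), put
$$X_i=\psi_i^{D/2}\Big/\prod_j\lambda_{ji},\qquad X_*=\max_iX_i .$$
Reweight the law of $X$ in proportion to $X_*^{-\kappa_\alpha}$, and independently draw $B\sim\mathrm{Beta}(\kappa_\alpha,1)$. Let $\nu_\alpha$ be the law of $BX/X_*$, and let $\nu_0$ be the point mass at the origin. Finally, put
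$$M_p=\int\alpha^{R_0-1}\delta^{\kappa_\alpha}H(d\alpha).$$

### 3.2. Main results

Limits are taken as $p\to\infty$, and posterior statements hold in probability under $\Gamma^0$. For constants $C_0,\eta>0$, consider the following conditions.

(a) $D\ge3$ and $R\ge R_0\ge1$ are fixed, and $p_j\ge p/C_0$ for all $j$.

(b) The entries of every $\gamma_j^{0(q)}$ are at most $C_0$ in absolute value. For each $j$, the matrix $(\langle\gamma_j^{0(q)},\gamma_j^{0(q')}\rangle/p_j)_{q,q'}$ has smallest eigenvalue at least $1/C_0$.

(c) $H$ is a fixed distribution on a bounded subset of $(0,\infty)$, and the left endpoint $\alpha_*$ of its support lies in $[0,1)$.

(d) $p^{1-D+\eta}\le n\le p^{C_0}$.

(e) $n\ge p^{3-D+\eta}$.

**Theorem 3.1.** *Assume (a)–(d) and fix $\epsilon>0$. With posterior probability tending to one, $|\Gamma-\Gamma^0|\le C\delta\sqrt{\log p}$, and there is an injection $\iota:\{1,\dots,R_0\}\to\{1,\dots,R\}$ such that*
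$$|\Gamma^{(\iota(q))}-\Gamma^{0(q)}|\le p^\epsilon\delta\quad(q\le R_0),\qquad \|\Gamma^{(r)}\|_1/N\le p^\epsilon\delta\quad(r\notin\operatorname{range}\iota).$$
*In particular, with posterior probability tending to one, exactly $R_0$ components have mean absolute entry above $\sqrt\delta$.*

**Theorem 3.2.** *Assume (a)–(e) and $R>R_0$.*

(i) *With posterior probability tending to one, $\iota$ has range $\{1,\dots,R_0\}$. The posterior of $\alpha$ concentrates at $\alpha_*$.*

(ii) *There is a function $V$ of the parameters, with values in $\mathcal V$, such that*
$$\Big\|\sqrt n\Big(\sum_{r\le R_0}\Gamma^{(r)}-\Gamma^0\Big)-V\Big\|_2\to0$$
*in posterior probability. The total variation distance between the posterior of $V$ and $N(PZ,P)$ tends to zero.*

(iii) *The posterior of $(\sqrt n\|\Gamma^{(r)}\|_2/\theta_*)_{r>R_0}$ converges weakly to $\nu_{\alpha_*}$. In particular,*
$$\Pi_T\Big(\max_{r>R_0}\sqrt n\,\|\Gamma^{(r)}\|_2\le z\,\theta_*\Big)\to z^{2\alpha_*/D},\qquad 0<z\le1 .$$

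(iv) *$\mathsf m_R/\mathsf m_{R_0}=C_pM_p\{1+o_P(1)\}$, where $C_p$ is deterministic and bounded away from zero and infinity.*

**Remark:** Condition (b) allows correlated components and any fixed fraction of inactive cells, as for activation regions of fixed size imaged at increasing resolution. It excludes an active fraction that tends to zero, so our setting does not contain the sparse setting of Guhaniyogi and Spencer (2021).

At $n\asymp p^{1-D}$ the signal $\sqrt n\|\Gamma^0\|_2$ has the order of $\theta_*$. Thus (d) asks only for a factor $p^\eta$ more than this detection limit, and it allows fixed $T$. Condition (e) allows fixed $T$ when $D\ge4$, and $T\asymp p^\eta$ when $D=3$. For comparison, the consistency theorem of Guhaniyogi and Spencer (2021) assumes $p\log p=o(T)$.

The limit in (iii) does not depend on the true coefficient. The law of the largest surplus component is also free of $R$ and of the priors on $\tau$ and $\lambda_{jr}$.

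The same phenomenon occurs with Dirichlet weights. In the prior of Guhaniyogi et al. (2017) with fixed $\alpha$ and $\tau\sim Ga(R\alpha,b)$, the products $\tau\phi_r$ are independent $Ga(\alpha,b)$ variables.

**Theorem 3.3.** *Let the $\tau\phi_r$ in (2.1) be independent $Ga(\alpha,b)$ variables with $\alpha,b>0$ fixed. Assume (a), (b), (d), (e) and $R>R_0$. Then the conclusion of Theorem 3.1 holds. The posterior of $(\sqrt n\|\Gamma^{(r)}\|_2/\theta_*)_{r\notin\operatorname{range}\iota}$ converges weakly to that of $k$ independent $\mathrm{Beta}(2\alpha/D,1)$ variables.*

## 4. Estimation, Rank Selection and Uncertainty

We return to the stick breaking prior. Let $\bar\Gamma$ be the posterior mean, $\mathcal D(\Gamma)$ the deviance, and $\bar{\mathcal D}$ its posterior mean. The two usual effective numbers of parameters are
$$p_D=\bar{\mathcal D}-\mathcal D(\bar\Gamma),\qquad p_V=\tfrac12\operatorname{var}_{\Pi_T}\mathcal D .$$
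They give $\mathrm{DIC}=\bar{\mathcal D}+p_D$ (Spiegelhalter et al., 2002) and $\mathrm{DIC}_V=\bar{\mathcal D}+p_V$ (Gelman et al., 2004). In this model, $p_D$ equals $n$ times the sum of the posterior variances of all cells.

**Theorem 4.1.** *Assume (a)–(e). Let $b\sim\nu_{\alpha_*}$ if $R>R_0$, and let $b=0$ if $R=R_0$. Then*
$$\begin{aligned}
n\|\bar\Gamma-\Gamma^0\|_2^2&=d_0+o_P(p),\\
p_D&=d_0+\theta_*^2\,E\|b\|_2^2+o_P(p),\\
\mathrm{DIC}&=\mathcal D(\Gamma^0)+d_0+o_P(p),\\
p_V&=\tfrac12\theta_*^4\operatorname{var}(\|b\|_2^2)+o_P(p^2).
\end{aligned}$$
*Among the ranks $1,\dots,R_{\max}$, with $R_{\max}\ge R_0$ fixed, the marginal likelihood is largest at $R_0$ with probability tending to one. If $\alpha_*>0$, then $\mathrm{DIC}_V$ is smallest at $R_0$ with probability tending to one.*

**Remark:** The quantity $d_0$ is the Cramér–Rao bound for known rank, so overfitting costs the posterior mean nothing at first order. When $R>R_0$ and $\alpha_*>0$, however, the total posterior variance exceeds $d_0/n$ by a factor bounded away from one.

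Surplus components lower $\bar{\mathcal D}$ and raise $p_D$ by the same amount. The net charge in DIC is therefore $o_P(p)$, although each component has about $p$ parameters. We do not determine the sign of this remainder.

**Theorem 4.2.** *Assume (a)–(e), and suppose that $\alpha_*=0$ or $R=R_0$. Let $v$ be any sequence of cells with $|\Gamma^0_v|$ bounded away from zero. Then the posterior of*
$$\frac{\sqrt n(\Gamma_v-\Gamma_v^0)-(PZ)_v}{\sqrt{P_{vv}}}$$
*converges weakly to $N(0,1)$. Equal tailed credible intervals for $\Gamma_v$ have asymptotically nominal coverage, and to first order they have the same length as when the rank is known.*

Thus replacing the grid for $\alpha$ by a uniform prior on $(0,1)$ removes the first order effect of surplus rank on these intervals.

## 5. Conclusion

Under (a)–(e), the multiway stick breaking prior identifies the needed components and confines the others below the detection threshold. Whether the others vanish on that scale is decided by the left endpoint of the prior on $\alpha$. This description also gives the first order behavior of the posterior mean, the posterior variance, the Bayes factor and both forms of DIC.

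The results concern the exact posterior and do not address the mixing of a sampler. Matrices are not covered, since both the identification of components and the threshold argument use $D\ge3$. Several predictors, unknown error covariance, and the exact limit under (d) alone remain open.

## Appendix

Constants $c,C>0$ may change from line to line, and all bounds are for large $p$. The constants in the exponents of $p^{C\epsilon}$ and $p^{-c}$ do not depend on the small parameter $\epsilon$, which is chosen last.

Put $\Lambda=\sqrt{nN}$, so that $\Lambda\delta=\sqrt p$. Condition (d) gives $p^{-C}\le\delta\le Cp^{-\eta/2}$, and (e) gives $p\delta\le Cp^{-\eta/2}$.

A net argument on the product of the $D$ unit spheres gives an event $\mathcal E$, of probability tending to one, on which $\langle Z,A\rangle\le C\sqrt p\|A\|_2$ for all $A$ of rank one. A tensor of rank $m$ is a sum of at most $m^D$ orthogonal rank one tensors. Hence on $\mathcal E$,
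$$|\langle Z,A\rangle|\le C\sqrt p\,\|A\|_2\quad\text{for all $A$ of rank bounded by a constant.} \tag{A.1}$$

### The detection threshold

Call $\ell\in\mathbb R^{p_j}$ *typical* if $\sum_i\ell_i^4\le48p_j$. A Laplace vector is typical with probability $1-O(1/p)$, by Chebyshev's inequality.

Let $\pi$ be the law of $u$ given that all its margins are typical. Under $\pi$, $\|u\|_2$ is bounded and tends to one in probability. By sign and permutation symmetry, the entries of $u$ are uncorrelated, with mean zero and variance at most $C/N$.

Results like the next lemma are known for symmetric spikes with bounded or spherical priors (Chen, 2019; Jagannath et al., 2020; Chen et al., 2021). We prove the version needed here. The proof splits the likelihood ratio by overlap, as in El Alaoui et al. (2020).

**Lemma A.1.** *Under (a), $c\sqrt p\le\theta_*\le C\sqrt p$. Let $G=\sum_{r=1}^k\theta_ru_r$, where $\theta_r\ge0$ and the $u_r\sim\pi$ are independent of each other and of $Z$. Fix $e\in(0,1)$.*

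(i) *Uniformly over $\max\theta_r\le(1-e)\theta_*$, the total variation distance between $G+Z$ and $Z$ tends to zero, and $E\|E(G\mid G+Z)\|_2^2=o(p)$.*

(ii) *There is a set $\mathcal C$ with $\Pr(Z\in\mathcal C)\to1$ such that $\Pr(G+Z\in\mathcal C)\le C_e/p$ whenever $\max\theta_r\ge(1+e)\theta_*$.*

*Proof.* Let $\mathrm{TV}(\theta)$ be the distance between $\theta u+Z$ and $Z$ for $u\sim\pi$. It is within $O(1/p)$ of the distance defining $\theta_*$. Both distances are continuous. Both are nondecreasing, as one sees by applying the channel $y\mapsto\varrho y+\sqrt{1-\varrho^2}Z'$.

The test based on the largest correlation with a unit rank one tensor shows that $\theta_*\le C\sqrt p$. We consider only amplitudes $O(\sqrt p)$ until the last step. Put
$$F_\theta(y)=\log\int e^{\theta\langle y,u'\rangle-\theta^2\|u'\|_2^2/2}\,\pi(du'),\qquad K(\theta)=EF_\theta(\theta u+Z).$$
Thus $K(\theta)$ is the Kullback–Leibler divergence of $\theta u+Z$ from $Z$.

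*Small overlaps.* For independent $u,u'\sim\pi$, write
$$Q=\langle u,u'\rangle=\prod_j\frac{\langle\ell_j,\ell_j'\rangle}{2p_j}.$$
Condition on the absolute values of the entries. Typicality gives $\sum_i(\ell_{ji}\ell'_{ji})^2\le48p_j$, so Hoeffding's inequality applies to each factor. It follows that $\Pr(Q>z)\le2D\exp(-c_0pz^{2/D})$ for some $c_0>0$.

Choose a constant $z_0>0$ with $\theta^2z_0^{1-2/D}\le c_0p/2$. Then
$$E\big(e^{\theta^2Q};Q\le z_0\big)\le1+C\theta^2\int_0^\infty e^{-c_0pz^{2/D}/2}\,dz=1+O(p^{1-D/2}).$$
Split the integral $\exp F_\theta(\theta u+Z)$ as $I_0+I_1$, according to whether $Q\le z_0$ or $Q>z_0$. The left side of the last display is $EI_0$.

Suppose that $I_1\to0$ in probability. For $\mathcal A=\{I_1\le\varepsilon\}$, Hölder's inequality gives
$$\Pr(\mathcal A)\le\{E(I_0+I_1)^{-1/2}\}^{2/3}(EI_0+\varepsilon)^{1/3}.$$
The Hellinger affinity $E(I_0+I_1)^{-1/2}$ therefore tends to one, so $\mathrm{TV}(\theta)\to0$. When $\theta=c\sqrt p$ with $c$ small, $z_0$ can be chosen above $\sup Q$, and then $I_1=0$. This proves $\theta_*\ge c\sqrt p$.

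*First implication.* Suppose that $\theta'\asymp\sqrt p$ and $K(\theta')=o(p)$. Let $\theta=(1-e')\theta'$ for a fixed $e'\in(0,1)$. At $y=\theta'u+Z$ we have
$$Ee^{-F_{\theta'}(y)}=1,\qquad Ee^{F_\theta(y)-F_{\theta'}(y)}=1 .$$
The first identity bounds the expected negative part of $F_{\theta'}(y)$ by one, so $F_{\theta'}(y)=o_P(p)$. The second then gives $F_\theta(y)\le o_P(p)$. On the other hand,
$$F_\theta(\theta'u+Z)\ge\log I_1+\theta(\theta'-\theta)z_0 .$$
Hence $I_1\to0$ in probability, and $\mathrm{TV}(\theta)\to0$.

*Second implication.* Suppose that $K(\theta)\ge c_1p$, and set $\mathcal C=\{F_\theta\le c_1p/2\}$. Markov's inequality gives $\Pr(Z\notin\mathcal C)\le e^{-c_1p/2}$.

The function $F_\theta$ is $C\theta$-Lipschitz. Given $u$, the variance of $F_\theta(\theta u+Z)$ is therefore $O(p)$, by the Gaussian Poincaré inequality. Its conditional mean is a $C\sqrt p$-Lipschitz function of the typical margins. Extend this function to all margins with the same Lipschitz constant. A product of Laplace laws satisfies $\operatorname{var}g\le4E\|\nabla g\|_2^2$ (Bobkov and Ledoux, 1997), and conditioning on typicality at most doubles a variance.

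The total variance is thus $O(p)$. Consequently $\Pr(\theta u+Z\in\mathcal C)\le C/p$, and $\mathrm{TV}(\theta)\to1$.

*Conclusion.* Since $\mathrm{TV}(\theta_*)\to1/2$, applying the two implications along subsequences shows that
$$K((1-e/2)\theta_*)=o(p),\qquad K((1+e)\theta_*)\ge c_ep .$$
The first implication now gives $\mathrm{TV}((1-e)\theta_*)\to0$. Convolution contracts total variation, so the distance in (i) is at most $\sum_r\mathrm{TV}(\theta_r)$.

The derivative of $K$ with respect to $\theta^2$ is $\frac12E\|E(u\mid\theta u+Z)\|_2^2$, and it is nondecreasing (Guo et al., 2005). It therefore tends to zero uniformly on $\theta\le(1-e)\theta_*$. Revealing the other components can only increase $E\|E(u_r\mid\cdot)\|_2^2$. This completes (i).

For (ii), use the set $\mathcal C$ for $\theta=(1+e)\theta_*$, which is convex and symmetric. By Anderson (1955), if $A$ has a symmetric log-concave density, then $\Pr(A+za\in\mathcal C)$ is nonincreasing in $z\ge0$ for every fixed $a$.

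Let $\theta_r$ be the largest amplitude. Given all but one of the margins of $u_r$, the tensor $\theta_ru_r+Z$ has such a density, because the typical set is convex. Two applications of Anderson's inequality give
$$\Pr(G+Z\in\mathcal C)\le\Pr(\theta_ru_r+Z\in\mathcal C)\le\Pr(\theta u_r+Z\in\mathcal C)\le C_e/p.\qquad\square$$

### Proof of Theorem 3.1

*Step 1: a bound on posterior probabilities.* With prior probability at least $p^{-C}$, we have $s_r\in[c,C]$ for $r\le R_0$ and $s_r\le c'\delta$ for $r>R_0$, where $c'$ is small. To see this, keep $\alpha$, $\tau$, the $\lambda_{jr}$ and the earlier sticks in compact sets. If $R>R_0$, also take $1-\xi_{R_0}$ below a small multiple of $\delta^{2/D}$.

Given these scales, require the entries of $s_q\ell_{1q},\ell_{2q},\dots,\ell_{Dq}$ to be within $c'\delta$ of the true margins for $q\le R_0$. Require $|\ell_{jr}|\le2$ for $r>R_0$. This shows that $\Pi(|\Gamma-\Gamma^0|\le\delta)\ge e^{-Cp}\delta^{R_0p}$. By (A.1), on $\mathcal E$,
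$$\mathsf m_R\ge e^{-Cp}\delta^{R_0p},\qquad d\Pi_T\le e^{Cp}\delta^{-R_0p}e^{-\|\Delta\|_2^2/4}\,d\Pi. \tag{A.2}$$
For a large constant $C_1$, it follows that
$$\int_{\|\Delta\|_2^2>C_1p\log p}(1+\|\Delta\|_2^4)\,d\Pi_T\le e^{-p}. \tag{A.3}$$

Call a set *negligible* if its prior probability is at most $\delta^{R_0p}p^{-cp}$ for some fixed $c>0$. By (A.2), its posterior probability on $\mathcal E$ is at most $e^{-p}$. The event $\|\ell_{jr}\|_1>p_j\log^2p$ is negligible. We may therefore assume that
$$|\Gamma-\Gamma^0|\le\delta_1:=\delta\sqrt{C_1\log p},\qquad \|\ell_{jr}\|_1\le p_j\log^2p\quad\text{for all }j,r. \tag{A.4}$$

*Step 2: singular values.* In this step and the next, vectors and tensors carry the norm $|\cdot|$, while $\mathbb R^R$ carries the Euclidean norm. Let $L_j$ and $K_j$ be the linear maps on $\mathbb R^R$ with columns
$$L_je_r=\ell_{jr},\qquad K_je_r=s_r\mathop{\circ}_{i\ne j}\ell_{ir}.$$
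The mode $j$ unfolding of $\Gamma$ is $L_jK_j^*$. Let $\mathcal U_j$ be the span of the true mode $j$ margins, and let $L_j^\perp$ be $L_j$ followed by projection onto $\mathcal U_j^\perp$.

Write $\mu_{j1}\le\cdots\le\mu_{jR}$ for the singular values of $L_j^\perp$, and $\sigma_{j1}\ge\cdots\ge\sigma_{jR}$ for those of $K_j$. Since $\|L_j^\perp K_j^*\|\le\delta_1$, the minimax principle gives
$$\mu_{ji}\,\sigma_{ji}\le\delta_1\quad\text{for all }i. \tag{A.5}$$

Choose $g_{jq}\in\mathcal U_j$ with $\langle g_{jq},\gamma_j^{0(q')}\rangle/p_j=1\{q=q'\}$. By (b), these vectors have bounded entries. Put $k_{jq}=\circ_{i\ne j}\gamma_i^{0(q)}$. For each $j$, the Gram matrix of the $k_{jq}$ has eigenvalues in $[c,C]$.

Contracting $\Gamma-\Gamma^0$ with $g_{jq}/p_j$ and using (A.4) gives vectors $c_{jq}\in\mathbb R^R$ such that
$$|K_jc_{jq}-k_{jq}|\le C\delta_1,\qquad \|c_{jq}\|_2\le C\log^2p. \tag{A.6}$$
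Thus $\sigma_{jR_0}\ge c/\log^2p$. By (A.5), $\mu_{jR_0}\le C\delta\log^3p$ for every $j$.

We claim that for $m\le R$ and $z_1,\dots,z_m\in[p^{-C},1]$,
$$\Pi\big(\mu_{ji}\le z_i\text{ for }i\le m,\ \|L_j\|\le p\big)\le e^{Cp}\prod_{i\le m}z_i^{p_j}. \tag{A.7}$$
Approximate the corresponding right singular vectors by an orthonormal frame $w_1,\dots,w_m$ from a net of size $p^C$, so that $|L_j^\perp w_i|\le2z_i$. For a fixed frame, the rows of $(L_jw_1,\dots,L_jw_m)$ are independent and have densities bounded by a constant. The vectors of norm at most $p$ within $2z_i$ of $\mathcal U_j$ form a set of volume at most
$$(Cz_i)^{p_j-R_0}p^C\le e^{Cp}z_i^{p_j}.$$
A union bound proves (A.7).

The $L_j$ are independent, and (A.4) implies $\|L_j\|\le p$. By (A.7), the bounds on $\mu_{jR_0}$ already have joint probability at most $\delta^{R_0p}(\log p)^{Cp}$. Fix a small $\epsilon_1>0$. Another application of (A.7) shows that, outside a negligible set, for all $j$,
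$$\mu_{j1}\ge p^{-\epsilon_1}\delta,\qquad \mu_{j,R_0+1}\ge p^{-\epsilon_1}. \tag{A.8}$$
Statements about the index $R_0+1$ are omitted when $R=R_0$.

*Step 3: identification.* This step is a quantitative form of Jennrich's uniqueness argument (Harshman, 1970). Write $O^*(z)$ for a quantity bounded by $p^{C\epsilon_1}z$. By (A.5) and (A.8),
$$\sigma_{j1}=O^*(1),\qquad \sigma_{j,R_0+1}=O^*(\delta).$$
By (A.6), the leading $R_0$ dimensional left singular space of $K_j$ is at angle $O^*(\delta)$ from the span of the $k_{jq}$. Hence each column $K_je_r$ is within $O^*(\delta)$ of some combination $\sum_q\beta_qk_{jq}$.

This column is a rank one tensor of order $D-1\ge2$. Unfold it as a matrix. By (b), the second singular value of the unfolded combination is at least $c$ times the second largest $|\beta_q|$. Therefore
$$K_je_r=\beta_{jr}\,k_{j,q(j,r)}+O^*(\delta) \tag{A.9}$$
for some index $q(j,r)$ and scalar $\beta_{jr}$.

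Insert (A.9) into (A.6). For each $j$ and $q$, there must be an index $r=\iota_j(q)$ with $q(j,r)=q$ and $|\beta_{jr}|\ge c/\log^2p$. For this $r$ and every $i\ne j$, the vector $\ell_{ir}$ makes an angle $O^*(\delta)$ with the line through $\gamma_i^{0(q)}$. Since the latter vector has bounded entries, (A.4) gives $|\ell_{ir}|\le C\log^2p$. It follows that $|L_i^\perp e_r|=O^*(\delta)$.

By (A.8), at most $R_0$ columns of any $L_i^\perp$ have norm below $p^{-\epsilon_1}/\sqrt R$. Taking $i=3$ shows that the injections $\iota_1$ and $\iota_2$ have the same range. They are equal, because the true mode 3 margins are separated in angle. Call this injection $\iota$.

Component $\iota(q)$ is then aligned with $\Gamma^{0(q)}$ in every mode, and has norm $O^*(1)$. Thus
$$\Gamma^{(\iota(q))}=\beta_q\Gamma^{0(q)}+O^*(\delta)$$
for a scalar $\beta_q$.

If $r\notin\operatorname{range}\iota$, then $|L_i^\perp e_r|\ge p^{-\epsilon_1}/\sqrt R$ for all $i$. Project (A.9), with $j=1$, onto $\bigotimes_{i\ge2}\mathcal U_i^\perp$. This gives $s_r=O^*(\delta)$, and then $\|\Gamma^{(r)}\|_1/N=O^*(\delta)$ by (A.4).

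Pairing $\Gamma-\Gamma^0$ with the bounded tensor $g_{1q}\circ\cdots\circ g_{Dq}$ now gives $\beta_q=1+O^*(\delta)$. Taking $\epsilon_1$ small proves the theorem. $\square$

The proof also shows that the unmatched scales, and the root mean square of the sum of the unmatched components, are at most $p^\epsilon\delta$. On $\mathcal E$, all these conclusions fail with posterior probability at most $Ce^{-p}$.

### The prior on small scales

Let $f$ be the density of $-\sum_{j=1}^D\log\lambda_{j1}$. The density of one summand is proportional to $\exp(-a_\lambda z-b_\lambda e^{-z})$. By convolution, $f$ is positive, bounded and Lipschitz, and $f(z)\le Ce^{-cz}$.

Put $y_q^0=\log(\|\Gamma^{0(q)}\|_1/N)$. This is bounded, because (b) implies $\|\gamma_j^{0(q)}\|_1\asymp p_j$. Define
$$w_\iota=\prod_{q\le R_0}f\Big(y_q^0-\tfrac D2\log(\tau\phi_{\iota(q)})\Big).$$
For a sufficiently small $c_2>0$ with $c_2<\min(a_\tau,1-\alpha_*)$,
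$$w_\iota\le C(\tau\phi_r)^{c_2}\quad\text{for every }r\in\operatorname{range}\iota. \tag{A.10}$$

Let $\rho=p^\epsilon\delta$, and let $\mathcal S_\iota$ be the event that $s_r\le\rho$ for all $r\notin\operatorname{range}\iota$. Write $\sqrt n\,\Gamma^{(r)}=\theta_ru_r$, where $\theta_r=2^{D/2}\Lambda s_r$ and $u_r$ is normalized as in Section 3.1. Put $b=(\theta_r/\theta_*)_{r>R_0}$ and $B=\max_ib_i$.

**Lemma A.2.** *Assume (a)–(e) and $R>R_0$, and let $\epsilon$ be small.*

(i) *$\Pi(\mathcal S_\iota)\le p^{C\epsilon}M_p$ for every $\iota$.*

(ii) *If $\operatorname{range}\iota\ne\{1,\dots,R_0\}$, then $E(w_\iota1_{\mathcal S_\iota})\le p^{-c}M_p$.*

(iii) *Let $\mu$ be the prior measure of $(\alpha,b)$ weighted by $M_p^{-1}\sum_\iota w_\iota$, where the sum is over permutations of $\{1,\dots,R_0\}$. Then $\mu(|B-1|\le e)\le Ce$ for $e\le1/2$. The restriction of $\mu$ to $\{B\le1\}$ is within $o(1)$ in total variation of*
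$$C'_p\,H_p(d\alpha)\,\nu_\alpha(db),$$
*where $C_p'\in[c,C]$ and the probability measures $H_p$ converge weakly to the point mass at $\alpha_*$.*

*Proof.* Write $\kappa=\kappa_{\alpha_*}$. Since $\delta\ge p^{-C}$, the definition of $\alpha_*$ gives $M_p=\delta^\kappa p^{o(1)}$. This proves (i) when $\alpha_*=0$.

Otherwise $Es_r^{-(\kappa-\epsilon)}<\infty$. Indeed, $\lambda_{jr}$ and $1/\tau$ have all positive moments, $E\xi^{-\beta}$ is bounded for fixed $\beta<1$, and $E\{(1-\xi)^{-\beta}\mid\alpha\}=\alpha/(\alpha-\beta)$ for $\beta<\alpha$. Markov's inequality gives (i).

In case (ii), some unmatched index $r$ precedes a matched index $r'$. Then $\phi_{r'}\le\prod_{l<r}(1-\xi_l)$. Take $\beta=\alpha_*+c_2/2$. By (A.10) and the bound $1_{\mathcal S_\iota}\le(\rho/s_r)^{2\beta/D}$,
$$E(w_\iota1_{\mathcal S_\iota})\le C\rho^{2\beta/D}\,E\Big\{\tau^{c_2-\beta}\,\xi_r^{-\beta}\prod_{l<r}(1-\xi_l)^{c_2-\beta}\Big\}\le C\rho^{\kappa+c_2/D}.$$
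This proves (ii).

For (iii), put
$$\zeta=\prod_{r<R_0}(1-\xi_r),\qquad \omega=\{\tau\zeta(1-\xi_{R_0})\}^{D/2}.$$
Then $s_{R_0+i}=\omega X_i$, with $X$ as in Section 3.1 before reweighting. Given $\alpha$, the vector $X$ is independent of $(\omega,w_\iota)$. Change variables from $\xi_{R_0}$ to $\omega$. The density of $\omega$ given $\alpha$, weighted by $\sum_\iota w_\iota$, is
$$\alpha^{R_0-1}\kappa_\alpha\,\omega^{\kappa_\alpha-1}A(\alpha,\omega),$$
where
$$A(\alpha,\omega)=E_\tau\int\tau^{-\alpha}\zeta^{-1}\sum_\iota w_\iota\,1\{\omega^{2/D}<\tau\zeta\}\,d\xi_1\cdots d\xi_{R_0-1}.$$
Here $w_\iota$ is evaluated at $\tau\phi_{R_0}=\tau\zeta-\omega^{2/D}$.

By (A.10), the integrand is at most $C\tau^{c_2-\alpha}\zeta^{c_2-1}$. So $A$ is bounded, and $A(\alpha,\omega)\to A(\alpha,0)$ as $\omega\to0$. The convergence is uniform in $\alpha$ and in the bounded values $y_q^0$. Positivity of $f$ gives $A(\alpha,0)\ge c$.

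Let $\delta_*=\theta_*/(2^{D/2}\Lambda)\asymp\delta$, so that $B=\omega X_*/\delta_*$. The weighted measure of $(\alpha,X,B)$ is
$$M_p^{-1}H(d\alpha)\,\alpha^{R_0-1}\delta_*^{\kappa_\alpha}\,A(\alpha,\delta_*B/X_*)\,X_*^{-\kappa_\alpha}\Pr(dX\mid\alpha)\,d(B^{\kappa_\alpha}).$$
Since $\max\psi_i\ge1/k$, the variable $1/X_*$ is dominated by a fixed variable with all moments finite. Also $E(X_*^{-\kappa_\alpha}\mid\alpha)\in[c,C]$.

The bound near $B=1$ follows at once. On $\{B\le1\}$, dominated convergence lets us replace $A(\alpha,\delta_*B/X_*)$ by $A(\alpha,0)$. The resulting measure has the stated form. Its marginal $H_p$ has density comparable to $\alpha^{R_0-1}\delta^{\kappa_\alpha}/M_p$ with respect to $H$, and hence concentrates at $\alpha_*$. $\square$

### Proof of Theorem 3.2

*Step 1: local coordinates.* A rank one tensor near $\Gamma^{0(q)}$ has a unique representation
$$(\gamma_1^{0(q)}+h_{1q})\circ\cdots\circ(\gamma_D^{0(q)}+h_{Dq}),\qquad h_{jq}\perp\gamma_j^{0(q)}\quad(j\ge2).$$
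If its distance from $\Gamma^{0(q)}$ in the norm $|\cdot|$ is $O(\rho)$, then $|h_{jq}|=O(\rho)$.

Let $V\in\mathcal V$ be $\sqrt n$ times the part of the sum over $q$ that is linear in $h$. We have
$$\|V\|_2^2\asymp\Lambda^2\sum_{j,q}|h_{jq}|^2. \tag{A.11}$$
For a single $q$, the $D$ linear terms are orthogonal, so (A.11) is immediate. For several $q$, apply a well conditioned linear map in each mode that makes the true margins orthogonal. Terms belonging to different $q$ then become orthogonal, because $D\ge3$ leaves a mode in which neither is perturbed. This proves (A.11), and also $\dim\mathcal V=d_0$.

We next compute the prior density of these coordinates for component $r$, given $\tau\phi_r$. Put
$$n_j=\|\gamma_j^{0(q)}+h_{jq}\|_1,\qquad y=\log\prod_j(n_j/p_j).$$
The norm $\|\ell_{jr}\|_1$ has law $Ga(p_j,1)$ and is independent of the direction of $\ell_{jr}$.

For $j\ge2$, write $\ell_{jr}=c_j(\gamma_j^{0(q)}+h_{jq})$ and integrate over the scalar $c_j$. This shows that $h_{jq}$ has density proportional to $n_j^{-p_j}$. The remaining margin has a uniform direction on the $L_1$ sphere, and its norm is determined by
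$$y=\tfrac D2\log(\tau\phi_r)-\sum_j\log\lambda_{jr}+\sum_j\log(\|\ell_{jr}\|_1/p_j).$$
The joint density of $(h_{1q},\dots,h_{Dq})$ is consequently proportional to
$$\prod_jn_j^{-p_j}\;f_p\Big(y-\tfrac D2\log(\tau\phi_r)\Big), \tag{A.12}$$
with a constant that does not depend on $r$, $R$ or $\tau\phi_r$. Here $f_p$ is $f$ convolved with the law of the last sum in the formula for $y$. Since $f$ is Lipschitz, $\|f_p-f\|_\infty\le Cp^{-1/2}$.

When $|h_{jq}|=O(\rho)$, the product in (A.12) is constant up to a factor $1+O(p\rho)$, and $y=y_q^0+O(\rho)$.

*Step 2: expansion of the posterior.* For an injection $\iota$, let
$$G=\sum_{r\notin\operatorname{range}\iota}\theta_ru_r,$$
and define $V$ from the matched components. Let $\mathcal G_\iota$ be the part of $\mathcal S_\iota$ on which
$$\|G\|_2\le C_2\Lambda\rho,\qquad \|V\|_2\le3C_2\Lambda\rho .$$
Choose $C_2$ so large that the first bound holds automatically on $\mathcal S_\iota$ when the unmatched margins are typical.

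By the proof of Theorem 3.1, applied with $\epsilon/2$, the union of the $\mathcal G_\iota$ has posterior probability at least $1-Ce^{-p}$ on $\mathcal E$. Those $\mathcal G_\iota$ whose injections have the same range are disjoint.

On $\mathcal G_\iota$ we have $\Delta=V+G+\mathrm{Rem}$, where $\mathrm{Rem}$ has bounded rank and
$$\|\mathrm{Rem}\|_2\le C\Lambda\rho^2=o(1).$$
By (A.1), omitting $\mathrm{Rem}$ changes the log likelihood by
$$O(\Lambda^2\rho^3)=O(p^{1+3\epsilon}\delta)=O(p^{-c}).$$
This estimate and the bound $p\rho=O(p^{-c})$ use (e).

Write $P^\perp=I-P$. Completing the square gives
$$L(V+G)=e^{\|PZ\|_2^2/2}\,e^{-\|V-P(Z-G)\|_2^2/2}\,L(P^\perp G).$$
Together with (A.12), this shows that on $\mathcal E$ the measure $L(\Delta)\,d\Pi$, restricted to $\mathcal G_\iota$, is
$$\mathsf m_0\,\{w_\iota+O(p^{-c})\}\;L(P^\perp G)\;N\big(P(Z-G),P\big)(dV)\;d\Pi'. \tag{A.13}$$
Here $\Pi'$ is the prior law of $(\alpha,\tau,\phi)$ and the unmatched components. The positive random factor $\mathsf m_0$ is the same for every $\iota$ and every $R\ge R_0$.

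On $\mathcal E$, (A.1) gives $\|PZ\|_2\le C\sqrt p$. The normal law in (A.13) thus has mass at most $e^{-p}$ outside the permitted range of $V$.

When $R=R_0$, there is no $G$, and $\sum_\iota Ew_\iota\in[c,C]$. Hence
$$\mathsf m_{R_0}=\mathsf m_0\sum_\iota Ew_\iota\,\{1+o_P(1)\}, \tag{A.14}$$
and the posterior of $V$ is within $o_P(1)$ of $N(PZ,P)$.

*Step 3: removing small terms.* Let $R>R_0$ and divide (A.13) by $\mathsf m_0M_p$. Since $EL(A)=1$ for every fixed $A$, expected masses are bounded by weighted prior masses. Each of the following changes has expected total variation $O(p^{-c})$, provided that $\epsilon$ is small.

1. Drop the error term in (A.13). Lemma A.2(i) bounds its contribution by $p^{-c+C\epsilon}$.
2. Drop the injections whose range is not $\{1,\dots,R_0\}$, using Lemma A.2(ii).
3. Replace the law of each unmatched $u_r$ by $\pi$. The cost is $O(p^{-1+C\epsilon})$.
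4. Replace $L(P^\perp G)$ by $L(G)$, and replace the normal law by $N(PZ,P)$.

To justify the fourth change, recall that two unit covariance normal densities have $L_1$ distance at most the distance between their means. For fixed $G$, the expected cost is therefore at most $2\|PG\|_2$. Since $E\|Pu_r\|_2^2\le Cd_0/N$, on $\mathcal S_\iota$ we have
$$E_\pi\|PG\|_2\le C\Lambda\rho\sqrt{p/N}\le Cp^{1-D/2+\epsilon}. \tag{A.15}$$
Lemma A.2(i) and $D\ge3$ give the required bound.

Up to an error $O_P(p^{-c})$, we are left with
$$N(PZ,P)(dV)\;L(G)\,1\{B\le\rho/\delta_*\}\;\mu(d\alpha,db)\prod_{r>R_0}\pi(du_r). \tag{A.16}$$

*Step 4: applying the threshold.* Fix a small $e>0$, and divide (A.16) into three regions.

On $\{B\ge1+e\}$, use the set $\mathcal C$ of Lemma A.1(ii). For fixed $G$,
$$E\{L(G)1(Z\in\mathcal C)\}=\Pr(G+Z\in\mathcal C).$$
The expected mass of this region on the event $Z\in\mathcal C$ is therefore $O(p^{-1+C\epsilon})$.

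The region $\{|B-1|\le e\}$ has expected mass $O(e)$, by Lemma A.2(iii).

On $\{B\le1-e\}$, Lemma A.1(i) gives, uniformly in $b$,
$$E\Big|\int L(G)\prod_r\pi(du_r)-1\Big|\to0. \tag{A.17}$$

Let $p\to\infty$ and then $e\to0$. We obtain
$$\mathsf m_R=\mathsf m_0M_pC_p'\{1+o_P(1)\},$$
which together with (A.14) proves (iv). The posterior is within $o(1)$, in expected total variation, of
$$\Pi^*=N(PZ,P)(dV)\;L(G)\;H_p(d\alpha)\,\nu_\alpha(db)\prod_{r>R_0}\pi(du_r). \tag{A.18}$$
This proves (i) and (ii). By (A.17), the marginal posterior of $(\alpha,b)$ is within $o_P(1)$ of $H_p(d\alpha)\nu_\alpha(db)$.

The measure (A.18) has a useful interpretation, known as planting (Achlioptas and Coja-Oghlan, 2008). Draw the data, and then draw a parameter from the posterior. Their joint law is within $o(1)$ in total variation of the following one:
$$(\alpha,b)\sim H_p(d\alpha)\nu_\alpha(db),\quad u_r\sim\pi,\quad Z=G+Z',\quad V=PZ+PZ''. \tag{A.19}$$
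The pair $(\alpha,b)$, the $u_r$, and the standard normal tensors $Z'$ and $Z''$ are independent.

Under (A.19), $\|u_r\|_2\to1$ in probability. Hence $\sqrt n\|\Gamma^{(r)}\|_2/\theta_*$ differs from the corresponding coordinate of $b$ by $o_P(1)$.

Finally, $\nu_\alpha$ converges weakly to $\nu_{\alpha_*}$ as $\alpha\to\alpha_*$. For $\alpha_*>0$, this follows from continuity of the stick breaking law and the domination of $1/X_*$. For $\alpha_*=0$, it follows from $B\to0$. This proves (iii). $\square$

### Proof of Theorem 3.3

The scale prior entered Theorem 3.1 only through the lower bound in Step 1, which also holds here. Formula (A.13) is unchanged.

The weight $w_\iota$ is now independent of the unmatched scales. Its expectation lies in $[c,C]$ and is the same for every $\iota$. The unmatched scales are independent, each with density proportional to
$$z^{\kappa_\alpha-1}\,E\Big[\prod_j\lambda_{j1}^{\kappa_\alpha}\,\exp\Big\{-b\Big(z\prod_j\lambda_{j1}\Big)^{2/D}\Big\}\Big].$$
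The expectation is bounded and has a positive limit as $z\to0$. Thus parts (i) and (iii) of Lemma A.2 hold for each range of $\iota$, with $M_p$ replaced by $\delta^{k\kappa_\alpha}$ and with a product of $\mathrm{Beta}(\kappa_\alpha,1)$ laws as the limit.

Repeat Steps 3 and 4 above, retaining all injections. After restriction to typical unmatched margins, the sets $\mathcal G_\iota$ are disjoint, and each gives the same limit. $\square$

### Proof of Theorem 4.1

We first control moments. In (A.16), the region $\{B>3/2\}$ has mass $O_P(p^{-c})$. On its complement, $\|G\|_2\le C\sqrt p$, and $\|V\|_2\le C\sqrt p$ except with exponentially small normal probability. Hence
$$\Pi_T(\|\Delta\|_2>C\sqrt p)=O_P(p^{-c}).$$
For $R=R_0$, this follows directly from (A.13). Combining it with (A.3) gives
$$\int_{\|\Delta\|_2>C\sqrt p}(1+\|\Delta\|_2^4/p^2)\,d\Pi_T=o_P(1). \tag{A.20}$$
Also, $\mathcal D(\Gamma)-\mathcal D(\Gamma^0)=\|\Delta\|_2^2-2\langle Z,\Delta\rangle$, which is at most $C(p+\|\Delta\|_2^2)$ in absolute value on $\mathcal E$. We may therefore compute the required posterior moments from approximations in probability.

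Under (A.19), distinct $u_r$ are asymptotically orthogonal, and
$$\|G\|_2^2=\theta_*^2\|b\|_2^2+o_P(p),\qquad \langle Z,G\rangle=\|G\|_2^2+o_P(p),\qquad \|PG\|_2=o_P(1).$$
Both $\|PZ\|_2^2$ and $\|PZ''\|_2^2$ equal $d_0+o_P(p)$, and their cross term is $o_P(p)$. Consequently,
$$\begin{aligned}
\|\Delta\|_2^2&=2d_0+\theta_*^2\|b\|_2^2+o_P(p),\\
\mathcal D(\Gamma)-\mathcal D(\Gamma^0)&=-\theta_*^2\|b\|_2^2+o_P(p).
\end{aligned} \tag{A.21}$$

By (A.18) and (A.20), the posterior mean of $\Delta$ is $PZ+\bar G+o_P(\sqrt p)$ in Euclidean norm. Here $\bar G$ is the conditional mean of $G$ given $Z$ under (A.19).

Revealing $b$ can only increase $E\|\bar G\|_2^2$. Lemma A.1(i) applies when $B\le1-e$, and the remaining values of $B$ have probability $O(e)$. Thus $E\|\bar G\|_2^2=o(p)$ under (A.19). The marginal law of $Z$ in (A.19) is within $o(1)$ of its true law, so $\|\bar G\|_2=o_P(\sqrt p)$ under the truth as well.

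This proves the first expansion. The other three follow from (A.21), the limit law of $b$, and the identity
$$p_D=\int\|\Delta\|_2^2\,d\Pi_T-\Big\|\int\Delta\,d\Pi_T\Big\|_2^2 .$$
The same calculation applies with $G=0$ when $R=R_0$.

It remains to compare ranks. If $R<R_0$, unfolding and (b) give $\|\Delta\|_2\ge c\Lambda$ for every parameter value. By (A.1), on $\mathcal E$,
$$\mathsf m_R\le e^{-c\Lambda^2},\qquad \mathrm{DIC}_V\ge\mathcal D(\Gamma^0)+c\Lambda^2 .$$
Condition (e) implies $\Lambda^2\ge cp^3$. At $R_0$, on the other hand, $\mathsf m_{R_0}\ge e^{-Cp\log p}$ and $\mathrm{DIC}_V=\mathcal D(\Gamma^0)+o_P(p^2)$. So neither criterion selects too small a rank.

If $R>R_0$, then $\mathsf m_R/\mathsf m_{R_0}\to0$ in probability, because $M_p\to0$. If also $\alpha_*>0$, then $\operatorname{var}(\|b\|_2^2)>0$. The term $p_V$ is then at least $cp^2$ with probability tending to one, while $\bar{\mathcal D}-\mathcal D(\Gamma^0)=O_P(p)$. This excludes all larger ranks. $\square$

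### Proof of Theorem 4.2

For some $q$, all the entries $\gamma^{0(q)}_{j,v_j}$ are bounded away from zero. Replace the first margin of $\Gamma^{0(q)}$ by the coordinate vector $e_{v_1}$. The resulting tensor $A$ belongs to $\mathcal V$, so
$$P_{vv}\ge A_v^2/\|A\|_2^2\ge cp/N .$$

Work under (A.19), with $G=0$ if $R=R_0$. We have
$$E(G_v^2\mid b)\le C\theta_*^2\|b\|_2^2/N .$$
Since $b\to0$ in probability, $G_v=o_P(\sqrt{p/N})$.

By (A.11), each entry of $h_{jq}$ is a linear functional of $V$ with norm at most $C\delta$. Under the true joint law, $V$ is within $o(1)$ in total variation of $N(0,2P)$. The entries of $h$ that determine cell $v$ are therefore $O_P(\delta)$. It follows that
$$\mathrm{Rem}_v=O_P(\sqrt n\,\delta^2)=o_P(\sqrt{p/N}).$$

Thus $\Delta_v=V_v+o_P(\sqrt{P_{vv}})$. The normal posterior limit of $V$ gives the asserted convergence, and hence convergence of the posterior quantiles. Under the truth, $(PZ)_v/\sqrt{P_{vv}}$ is exactly standard normal, which gives the coverage statement. The limit is the same for $R=R_0$, which gives the statement about length. $\square$

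## References

Achlioptas, D. and Coja-Oghlan, A. (2008). "Algorithmic barriers from phase transitions." *49th IEEE Symposium on Foundations of Computer Science*, 793–802.

Agterberg, J. and Zhang, A. (2024). "Statistical inference for low-rank tensors: Heteroskedasticity, subgaussianity, and applications." *arXiv:2410.06381*.

Anderson, T. W. (1955). "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities." *Proceedings of the American Mathematical Society*, 6: 170–176.

Bobkov, S. and Ledoux, M. (1997). "Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution." *Probability Theory and Related Fields*, 107: 383–400.

Cai, C., Poor, H. V., and Chen, Y. (2020). "Uncertainty quantification for nonconvex tensor completion: Confidence intervals, heteroscedasticity and optimality." *arXiv:2006.08580*.

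Chen, W.-K. (2019). "Phase transition in the spiked random tensor with Rademacher prior." *The Annals of Statistics*, 47(5): 2734–2756.

Chen, W.-K., Handschy, M., and Lerman, G. (2021). "Phase transition in random tensors with multiple independent spikes." *The Annals of Applied Probability*, 31(4): 1868–1913.

El Alaoui, A., Krzakala, F., and Jordan, M. (2020). "Fundamental limits of detection in the spiked Wigner model." *The Annals of Statistics*, 48(2): 863–885.

Gelman, A., Carlin, J. B., Stern, H. S., and Rubin, D. B. (2004). *Bayesian Data Analysis*, 2nd edition. Chapman & Hall/CRC.

Guhaniyogi, R. (2017). "Convergence rate of Bayesian supervised tensor modeling with multiway shrinkage priors." *Journal of Multivariate Analysis*, 160: 157–168.

Guhaniyogi, R., Qamar, S., and Dunson, D. B. (2017). "Bayesian tensor regression." *Journal of Machine Learning Research*, 18(1): 2733–2763.

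Guhaniyogi, R. and Spencer, D. (2021). "Bayesian tensor response regression with an application to brain activation studies." *Bayesian Analysis*, 16(4): 1221–1249.

Guo, D., Shamai, S., and Verdú, S. (2005). "Mutual information and minimum mean-square error in Gaussian channels." *IEEE Transactions on Information Theory*, 51(4): 1261–1282.

Harshman, R. A. (1970). "Foundations of the PARAFAC procedure." *UCLA Working Papers in Phonetics*, 16: 1–84.

Hoff, P. D. (2011). "Hierarchical multilinear models for multiway data." *Computational Statistics & Data Analysis*, 55(1): 530–543.

Jagannath, A., Lopatto, P., and Miolane, L. (2020). "Statistical thresholds for tensor PCA." *The Annals of Applied Probability*, 30(4): 1910–1933.

Mauri, L. and Dunson, D. B. (2026). "Overfitted high-dimensional matrix factorizations via adaptive spectral shrinkage." *arXiv:2606.19540*.

Naji, Z., Fuentes, M., Ma, L., and Moradi Rekabdarkolaee, H. (2026). "Bayesian tensor regression for neuroimaging data." *arXiv:2609.27880*.

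Perry, A., Wein, A. S., and Bandeira, A. S. (2020). "Statistical limits of spiked tensor models." *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 56(1): 230–264.

Rousseau, J. and Mengersen, K. (2011). "Asymptotic behaviour of the posterior distribution in overfitted mixture models." *Journal of the Royal Statistical Society: Series B*, 73(5): 689–710.

Spiegelhalter, D. J., Best, N. G., Carlin, B. P., and van der Linde, A. (2002). "Bayesian measures of model complexity and fit." *Journal of the Royal Statistical Society: Series B*, 64(4): 583–639.

Suzuki, T. (2015). "Convergence rate of Bayesian tensor estimator and its minimax optimality." *Proceedings of the 32nd International Conference on Machine Learning*, 1273–1282.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Yoshida, N. and Watanabe, S. (2023). "Upper bound of real log canonical threshold of tensor decomposition and its application to Bayesian inference." *arXiv:2303.05731*.
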